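\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\st}{\mathrm{st}}
\newcommand{\iter}{\mathrm{it}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\softO}{\widetilde{O}}

\begin{document}

\title{A Note on Preconditioning Dense Graphs by Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spielman and Woo~\cite{SW} showed that the conjugate gradient, preconditioned by a
low-stretch spanning tree, solves a Laplacian system to constant accuracy in
$\softO(m^{1/3})$ iterations. On a graph with $n$ vertices this is $\softO(n^{2/3})$.
We determine, up to logarithmic factors, how far the bound in $n$ can be lowered by
choosing a better tree. As in their paper, arithmetic is exact, the right-hand side
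is worst-case, and the tree keeps the weights of the graph.
For simple unweighted graphs the answer is $n^{1/2}$. Every such graph has a tree
that achieves this, and by examining the prime factors of the number of spanning
trees we construct graphs on which no tree does better.
For graphs with unrestricted positive weights the answer is $n^{2/3}$.
\end{abstract}

\section{Introduction}

An account of preconditioning by subgraphs, and of the nearly-linear-time solvers
that grew out of it, may be found in~\cite{ST}.

Let $G=(V,E,w)$ be a connected graph with $n$ vertices, $m$ edges and positive
weights. Graphs are simple unless we call them multigraphs, and are
\emph{unweighted} if all weights are $1$. The Laplacian $L_G$ is the symmetric
matrix with
\[
  x^T L_G x=\sum_{(u,v)\in E} w(u,v)\,(x(u)-x(v))^2 .
\]
The edges of a spanning tree $T$ carry the weights they have in $G$. The
\emph{stretch} of an edge $e$ is $w(e)\sum_f 1/w(f)$, where $f$ runs over the path
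in $T$ between the ends of $e$. The sum of the stretches is written $\st_T(G)$.

We call $\lambda$ an \emph{eigenvalue of $(G,T)$} if $L_Gx=\lambda L_Tx$ for a
nonconstant vector $x$. With multiplicity there are $n-1$ of these, and each is at
least $1$. We run the preconditioned conjugate gradient (PCG) on $L_Gx=b$ with
preconditioner $L_T$, in exact arithmetic and starting from zero. Here $b$ is
orthogonal to the constants. An iterate $x$ has \emph{accuracy} $\epsilon$ if
\[
  \norm{x-L_G^{\dagger}b}_{L_G}\le\epsilon\norm{L_G^{\dagger}b}_{L_G},
  \qquad\text{where }\norm{y}_{L_G}=\sqrt{y^TL_Gy}.
\]
Let $\iter(G,T)$ be the least $k$ such that, for every $b$, the $k$th iterate has
accuracy $1/2$.

Building on work of Boman and Hendrickson~\cite{BH}, Spielman and Woo~\cite{SW}
proved that the eigenvalues of $(G,T)$ sum to $\st_T(G)$, and deduced that
$\iter(G,T)=O(\st_T(G)^{1/3})$. Abraham and Neiman~\cite{AN} find a tree of stretch
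$O(m\log n\log\log n)$ in nearly-linear time. A recent preprint of
Hajiaghayi~\cite{Haj} attains the optimal $O(m\log n)$ in polynomial time. So the
best bound in terms of $n$ that we know of is $O(n^{2/3}\log^{1/3}n)$, and lowering
the stretch further cannot change its exponent.

A lower bound for all trees must do more than exhibit large eigenvalues, since PCG
is fast whenever a tree gathers the eigenvalues into a few very tight clusters.
Lower bounds for general matrices, such as those of Derezi\'nski, Epperly and
Meyer~\cite{DEM}, do not face this difficulty, because no preconditioner is chosen
after the matrix. The nearest result we know about the best tree in a dense
unweighted graph concerns congestion, whose worst case Chandran, Cheung and
Issac~\cite{CCI} showed to be $\Theta(\sqrt{mn})$ for all but the sparsest graphs.

Our conventions matter. If the tree may be reweighted, one can first
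sparsify~\cite{BSS} and then needs only $\softO(n^{1/3})$ iterations. In floating
point, bounds that discount outlying eigenvalues are not known to
survive~\cite{MMS}.

\section{Iterations}

This note has four results. The first lowers the exponent for unweighted graphs.

\begin{theorem}\label{thm:upper}
Every connected simple unweighted graph on $n$ vertices has a spanning tree with
which PCG reaches accuracy $\epsilon\le 1/2$ in
$O\bigl(\sqrt n\,(\log n)^{1/4}\ln(1/\epsilon)\bigr)$ iterations.
A tree for which this holds with $\log n\log\log n$ in place of $\log n$ can be
found in expected time $\softO(m)$.
\end{theorem}

The second, which is our main result, shows that this is optimal to within a factor
of $O(\log^{3/4}n)$. We write $c$ for positive absolute constants.

\begin{theorem}\label{thm:lower}
For all large $n$ there is a connected simple unweighted graph $G$ on $n$ vertices
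such that every spanning tree $T$ of $G$ has
\[
  \iter(G,T)\ge c\sqrt{n/\log n}.
\]
\end{theorem}

Once weights are allowed, the exponent in the bound of Spielman and Woo is the right one.

\begin{theorem}\label{thm:weighted}
For all large $n$ there is a connected simple graph $G$ on $n$ vertices, with
positive weights that are not polynomially bounded, such that every spanning tree
$T$ of $G$ has
\[
  \iter(G,T)\ge c\,n^{2/3}/(\log n)^{1/3}.
\]
\end{theorem}

Finally, Theorem~\ref{thm:upper} needs more from the tree than low stretch.

\begin{proposition}\label{prop:stretch}
For all large $n$ there is a connected simple unweighted graph $G$ on $n$ vertices
with a spanning tree $T$ such that $\st_T(G)\le 3m$ and
$\iter(G,T)\ge c\,n^{2/3}/\log n$.
\end{proposition}

In the lower bounds the right-hand side may depend on the tree. Our examples are
dense, and we do not determine the answer for unweighted graphs as a function of
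both $n$ and $m$.

For the upper bound we use two earlier results. The first is the trace identity
of~\cite{SW}. Its proof treats one edge at a time, and so gives the following form.

\begin{theorem}[\cite{SW}]\label{thm:trace}
If $T$ is a tree and $H$ is a multigraph on the same vertices, then
$\mathrm{Tr}(L_HL_T^{\dagger})$ is the sum of the stretches in $T$ of the edges of $H$.
\end{theorem}

\begin{theorem}[\cite{AL}, as stated in \cite{SW}]\label{thm:al}
If at most $q$ eigenvalues of $(G,T)$ exceed $u\ge1$, then PCG reaches accuracy
$\epsilon$ within $q+\lceil\frac12\sqrt u\ln(2/\epsilon)\rceil$ iterations.
\end{theorem}

We cover most edges by stars around a small set of vertices, a device familiar
from the construction of spanners~\cite{ACIM}, and use a low-stretch tree only for
what remains.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $1\le\sigma\le n$ so that every connected unweighted multigraph with at most
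$n$ vertices and $n^2$ edges has a spanning tree of average stretch at most
$\sigma$. By~\cite{Haj} we may take $\sigma=O(\log n)$. For the running time we take
$\sigma=O(\log n\log\log n)$ and use~\cite{AN}, subdividing edges to remove parallel
ones. Set $p=\sigma^{1/4}/\sqrt n$.

Put each vertex into a set $S$ independently with probability $p$. Let $D$ consist
of $S$ and its neighbors. Let $G_1$ contain the edges with both ends in $D$, and let
$G_2$ contain the other $m'$ edges. Then
\[
  \mathbb{E}[m']\le\sum_v\deg(v)\,e^{-p\deg(v)}\le\frac{n}{ep}.
\]
By Markov's inequality, with constant probability $|S|\le3pn$ and $m'\le2n/p$. Fix
such an $S$. If it is empty, add one vertex to it, which does not increase $m'$.

Join each vertex of $D\setminus S$ to one neighbor in $S$, forming a forest $F_1$.
Merge $D$ to a single vertex in $G_2$, and let $F_2$ be the edge set of a spanning
tree of this multigraph with stretch at most $\sigma m'$. Then $F=F_1\cup F_2$ is a
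spanning forest of $G$ with exactly one vertex of $S$ in each component. Extend $F$
to a spanning tree $T$ in any way.

The vectors $x$ that vanish on $S$ form a subspace of codimension $|S|-1$ in the
space of vectors modulo constants. Since $G$ is simple, they satisfy
\[
  x^TL_{G_1}x\le 2n\sum_{v\in D}x(v)^2=2n\,x^TL_{F_1}x\le2n\,x^TL_Tx .
\]
Now merge only $S$ to a single vertex, so that $F$ becomes a spanning tree. The
stretch of an edge of $G_2$ in this tree exceeds its stretch in $F_2$ by at most
$2$, so these stretches sum to at most $3\sigma m'$. Let $q=\lceil pn\rceil$. By
Theorem~\ref{thm:trace}, after $q$ further linear constraints on $x$ we have
\[
  x^TL_{G_2}x\le\frac{3\sigma m'}{q}\,x^TL_Fx\le6\sqrt\sigma\,n\;x^TL_Tx .
\]
By the Courant--Fischer theorem, at most $4pn+1$ eigenvalues of $(G,T)$ exceed
$8\sqrt\sigma\,n$. Theorem~\ref{thm:al} bounds the number of iterations by
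$O(\sigma^{1/4}\sqrt n\ln(1/\epsilon))$.
\end{proof}

\section{Interpolation}

All three lower bounds come from the next lemma, which is essentially due to
Greenbaum~\cite{Greenbaum}. For distinct positive numbers $x_0,\dots,x_k$, set
\[
  \ell_j=\prod_{i\ne j}\left(1-\frac{x_j}{x_i}\right)^{-1},
  \qquad
  \Lambda(x_0,\dots,x_k)=\sum_{j=0}^k|\ell_j| .
\]

\begin{lemma}\label{lem:interp}
If $x_0,\dots,x_k$ are distinct eigenvalues of $(G,T)$ and
$\Lambda=\Lambda(x_0,\dots,x_k)<2$, then $\iter(G,T)>k$.
\end{lemma}

\begin{proof}
Take corresponding eigenvectors $v_j$ with $\norm{v_j}_{L_G}^2=|\ell_j|$. They are
$L_G$-orthogonal. For $b=L_G\sum_jv_j$ the solution has norm $\Lambda^{1/2}$. After
at most $k$ iterations the error is $\sum_jP(x_j)v_j$, up to a constant vector, for
a polynomial $P$ of degree at most $k$ with $P(0)=1$. Lagrange interpolation and
Cauchy--Schwarz give
\[
  1=\sum_j\ell_jP(x_j)\le\Lambda^{1/2}\Bigl(\sum_j|\ell_j|P(x_j)^2\Bigr)^{1/2}.
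\]
So the relative error is at least $1/\Lambda>1/2$.
\end{proof}

Points placed at the squares are good for this purpose, as in \v{S}palek's dual
polynomial for the OR function~\cite{Spalek}. We will not be able to dictate the
large eigenvalues so precisely, and must let them bunch together.

Let $K$ be a large integer, and set $Q=10^4K\ln K$ and $a_0=\lceil\sqrt Q\rceil$.
For as long as $a_{t-1}<K$, define
\[
  s_t=\lceil a_{t-1}^2/Q\rceil,\qquad a_t=a_{t-1}+s_t,\qquad
  I_t=[\,9a_t^2,\ 9a_t^2+6a_t\,].
\]
Let $R$ be the last index, and let $k=a_R$. The $s_t$ are nondecreasing, and
\begin{equation}\label{eq:s}
  \frac{a_{t-1}^2}{Q}\le s_t\le\frac{2a_{t-1}^2}{Q}\le\frac{a_{t-1}}{5000\ln K}.
\end{equation}
Hence $a_t\le2a_{t-1}$. It follows that $a_t^2\le4Qs_t$ and
$1/a_{t-1}-1/a_t\ge1/(2Q)$. Summing over $t$, we obtain
\begin{equation}\label{eq:size}
  K\le k\le2K,\qquad\sum_{t=1}^Ra_t^2\le8QK,\qquad R\le2\sqrt Q .
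\end{equation}
A \emph{$K$-ladder} is a set of $k+1$ numbers consisting of
\begin{itemize}
\item the number $1$ and the numbers $9j^2$ for $1\le j\le a_0$, and
\item for each $1\le t\le R$, a group of $s_t$ numbers in $I_t$, such that the
  product of the distances from any one of them to the others in the group is at
  least $K^{-1000s_t}$.
\end{itemize}

\begin{lemma}\label{lem:ladder}
For large $K$, every $K$-ladder has $\Lambda<2$.
\end{lemma}

\begin{proof}
List the numbers as $1=x_0<x_1<\dots<x_k$, so that group $t$ has the indices
$a_{t-1}<j\le a_t$. For $j\ge1$ write $x_j=9y_j^2$. Then $y_j=j$ for $j\le a_0$, and
in group $t$ we have $j\le y_j\le a_t+1/3\le j+s_t$. For $j\ge 1$ define
\[
  A_j=\prod_{1\le i\le k,\ i\ne j}\left|1-\frac{x_j}{x_i}\right|,
  \qquad
  B_j=\prod_{1\le i\le k,\ i\ne j}\left|1-\frac{j^2}{i^2}\right| .
\]
Factoring the differences of squares gives
\[
  B_j=\frac{(k-j)!\,(k+j)!}{2\,(k!)^2}
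     \ge\frac12\left(1+\frac jk\right)^j\ge\frac12\,2^{j^2/k}.
\]
We claim that $A_j\ge1/2$. For $j\le a_0$, each factor of $A_j$ is at least the
corresponding factor of $B_j$. So let $j$ be in group $t$, put $s=s_t$, and divide
the factors of $A_j$ into three ranges.

If $i<j-s$, then $y_i\le i+s<j\le y_j$, and the factor is at least
$j^2/(i+s)^2-1$. These are the factors of $B_j$ with indices $s+1,\dots,j-1$. The
first $s$ factors of $B_j$ are each at most $k^2$. So this range contributes at
least $k^{-2s}\prod_{i<j}(j^2/i^2-1)$.

If $i>j+s$, the factor is at least
\[
  1-\frac{(j+s)^2}{i^2}\ge\frac{i-j-s}{i-j}\left(1-\frac{j^2}{i^2}\right).
\]
The fractions $(i-j-s)/(i-j)$ have product $1/\binom{k-j}{s}\ge k^{-s}$, or $1$ if
there are none. The factors of $B_j$ with $j<i\le j+s$ are at most $1$. So this
range contributes at least $k^{-s}\prod_{i>j}(1-j^2/i^2)$.

There remain at most $2s$ indices, and they include the rest of group $t$. Those
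outside the group have $|x_i-x_j|\ge1$, and all have $x_i\le15k^2\le k^3$. So they
contribute at least $K^{-1000s}k^{-6s}$.

Altogether $A_j\ge K^{-1018s}B_j$, as $k\le K^2$. By~\eqref{eq:s},
\[
  K^{1018s}\le\exp(0.21\,j^2/K)\le2^{j^2/(2K)}\le2^{j^2/k},
\]
which proves the claim. Therefore
\[
  |\ell_j|=\frac{1}{(x_j-1)A_j}\le\frac1{4j^2}\quad(j\ge1),
  \qquad
  \ell_0\le\prod_{j\ge1}\left(1-\frac1{9j^2}\right)^{-1}=\frac{\pi/3}{\sin(\pi/3)},
\]
and $\Lambda\le\pi^2/24+1.21<2$.
\end{proof}

\section{Examples}

We \emph{glue} connected graphs by identifying one vertex from each. The spanning
trees of the result are the unions of spanning trees of the parts. An eigenvector of
one part, shifted to vanish at the shared vertex and extended by zero, is an
eigenvector of the whole with the same eigenvalue. In particular, we may glue on
single edges to bring the number of vertices up to exactly $n$.

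If $G$ is an unweighted cycle of length $g$, then $L_G-L_T$ has rank one and
$\st_T(G)=2g-2$. So $(G,T)$ has the eigenvalues $1$ and $g$, whichever tree is
chosen. Cycles thus supply the lower part of a $K$-ladder with $O(Q^{3/2})$
vertices. Supplying the whole ladder this way would take order $K^3$ vertices, and
we can afford only about $K^2$.

We will use a standard consequence of the matrix-tree theorem. Write $w(T)$ for the
product of the weights in $T$.

\begin{lemma}\label{lem:char}
If $\lambda_1,\dots,\lambda_{n-1}$ are the eigenvalues of $(G,T)$, then
\[
  \prod_{i=1}^{n-1}(\lambda_i-z)=\sum_{T'}\frac{w(T')}{w(T)}\,(1-z)^{|T'\cap T|},
\]
where $T'$ runs over the spanning trees of $G$. If $G$ is unweighted, this
polynomial has integer coefficients, and its constant term is the number of
spanning trees of $G$.
\end{lemma}

\begin{proof}
Delete the row and column of one vertex from both Laplacians. The left side is then
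$\det(L_G-zL_T)/\det L_T$. The matrix $L_G-zL_T$ comes from $G$ with the weights in
$T$ multiplied by $1-z$. Apply the matrix-tree theorem to both determinants.
\end{proof}

Theorem~\ref{thm:lower} rests on the next lemma. Its proof has three steps.
Interlacing puts many eigenvalues in a short interval. The prime factors of the
number of spanning trees, which does not depend on $T$, stop most of them from
coinciding. Integrality then stops them from nearly coinciding.
Divisibility relations between tree counts and the eigenvalues of $L_G$ itself
appear in~\cite{GMS,Lorenzini}, and separating roots by means of the discriminant
is classical~\cite{Mahler}.

\begin{lemma}\label{lem:block}
For every large integer $d$ there is a connected simple unweighted graph $H_d$ with
at most $103d$ vertices and the following property. For every spanning tree $T$ and
every positive integer $s\le\sqrt d/(240\ln d)$, there are $s$ eigenvalues
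$z_1,\dots,z_s$ of $(H_d,T)$ in $[d,\,d+2\sqrt d\,]$ with
\[
  \prod_{i\ne j}|z_i-z_j|\ge d^{-288s}\qquad\text{for each }j .
\]
\end{lemma}

\begin{proof}
Let $I=[d,\,d+2\sqrt d\,]$, and let $\mathcal P$ be the set of primes in
$(\sqrt d,\,2\sqrt d\,]$. By the prime number theorem,
$|\mathcal P|\ge\sqrt d/\ln d$ for large $d$. For each $p\in\mathcal P$ choose a
multiple $d_p$ of $p$ in $I$. Put $h=\max_pd_p$ and
$r=\lceil100d/|\mathcal P|\rceil$.

The graph $H=H_d$ has $h$ \emph{hubs}. For each $p\in\mathcal P$ it also has $r$
\emph{twins}, each adjacent to exactly the first $d_p$ hubs. There are no other
edges. Let $N=r|\mathcal P|$ be the number of twins and $\nu=N+h$ the number of
vertices. For large $d$,
\[
  100d\le N\le101d,\qquad h\le1.01d\le0.0101N,\qquad\nu\le103d .
\]
Fix a spanning tree $T$. Eigenvalues of $(H,T)$ are counted with multiplicity.

\medskip\noindent\emph{Step 1: at least $0.96N$ eigenvalues lie in $I$.}
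Every edge of $T$ has exactly one twin as an end, so the degrees in $T$ of the twins
sum to $N+h-1$. Hence at least $N-h+1$ twins are leaves of $T$. If $x\neq0$ is
supported on these leaves, then
\[
  \frac{x^TL_Hx}{x^TL_Tx}=\frac{\sum_v\deg_H(v)\,x(v)^2}{\sum_vx(v)^2}\in I .
\]
Modulo constants, such vectors form a subspace of codimension at most $2h-2$. By the
Courant--Fischer theorem, at most $2h-2$ eigenvalues lie above $I$ and at most
$2h-2$ lie below it. At least $N-3h\ge0.96N$ remain.

\medskip\noindent\emph{Step 2: at most $0.59N$ eigenvalues in $I$ have multiplicity
$10r$ or more.}
Let $\tau$ be the number of spanning trees of $H$. By Cayley's formula,
$\nu\tau\le\nu^\nu\le d^{1.02N}$ for large $d$.

The differences of twins belonging to $p$ give $r-1$ independent eigenvectors of
$L_H$ with eigenvalue $d_p$. So $z\prod_p(z-d_p)^{r-1}$ divides the characteristic
polynomial of $L_H$ in $\mathbb Z[z]$. The coefficient of $z$ in that polynomial is
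$\pm\nu\tau$. Therefore $\nu\tau=XY$, where $Y$ is a positive integer and
\[
  X=\prod_{p\in\mathcal P}p^{\,r-1}\ge d^{(N-|\mathcal P|)/2}\ge d^{0.49N}.
\]
In particular $Y\le d^{0.53N}$.

By Lemma~\ref{lem:char}, the eigenvalues of $(H,T)$ are the roots of a monic integer
polynomial, and their product is $\tau$. Let $f_\mu$ be the monic polynomial with a
simple root at each eigenvalue of multiplicity exactly $\mu$. Conjugate roots have
equal multiplicities, so $f_\mu\in\mathbb Z[z]$ and $\tau=\prod_\mu|f_\mu(0)|^\mu$.
The product of all eigenvalues of multiplicity at least $10r$ is the integer
\[
  Z=\prod_{\mu\ge10r}|f_\mu(0)|^\mu ,
\]
which divides $XY$. If a prime has exponent $e>0$ in $Z$, then $e\ge10r$. Its
exponent in $X$ is less than $r$, so its exponent in $Y$ is at least $0.9e$. Thus
$Z^{0.9}\le Y$, and $Z\le d^{0.59N}$. Every eigenvalue is at least $1$, and those in
$I$ are at least $d$. This completes the step.

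\medskip\noindent\emph{Step 3: choosing $z_1,\dots,z_s$.}
Let $\lambda_1,\dots,\lambda_{\nu-1}$ be the eigenvalues. Let $M$ be the set of
indices of those that lie in $I$ and have multiplicity less than $10r$. By the first
two steps, $|M|\ge0.37N\ge\nu/3$.

Consider the product of $\lambda_i-\lambda_j$ over all ordered pairs with
$\lambda_i\ne\lambda_j$. It is a nonzero algebraic integer fixed by every
automorphism of the splitting field, so its absolute value is at least $1$. No
factor exceeds $\st_T(H)\le\nu^3\le d^4$ in absolute value. Define the \emph{cost}
of a pair to be $\max(0,-\ln|\lambda_i-\lambda_j|)$ if $\lambda_i\ne\lambda_j$, and
$0$ otherwise. Taking logarithms, we see that the costs of all ordered pairs sum to
at most $4\nu^2\ln d$. So two independent uniform samples from $M$ have expected
cost at most $36\ln d$. They have the same eigenvalue with probability at most
$10r/|M|\le30/|\mathcal P|$.

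Draw $2s$ independent uniform samples from $M$. Call a sample \emph{bad} if its
eigenvalue equals that of another sample, or if its costs with the other samples sum
to more than $288s\ln d$. The first event has probability at most
$60s/|\mathcal P|\le1/4$. By Markov's inequality, the second also has probability at
most $1/4$. So in some outcome at least $s$ samples are not bad, and we take the
eigenvalues of any $s$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Glue together a cycle of length $9j^2$ for each $1\le j\le a_0$, and the graph $H_d$
with $d=9a_t^2$ for each $1\le t\le R$. By~\eqref{eq:size}, the result has
$O(QK)=O(K^2\log K)$ vertices. So we may take $K\ge c\sqrt{n/\log n}$.

For $d=9a_t^2$ we have $[d,\,d+2\sqrt d\,]=I_t$ and $9Q\le d\le K^3$.
By~\eqref{eq:s}, $s_t\le\sqrt d/(5000\ln d)$. Lemma~\ref{lem:block} therefore applies
with $s=s_t$, and $d^{-288s_t}\ge K^{-1000s_t}$. Hence, for every spanning tree $T$,
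the eigenvalues of $(G,T)$ contain a $K$-ladder. By Lemmas~\ref{lem:interp}
and~\ref{lem:ladder}, $\iter(G,T)>K$.
\end{proof}

With weights we can use heavy edges to make many vertices behave as one. A tree may
omit some heavy edges, so we include enough copies of each eigenvalue to withstand
$k$ omissions, and make more than $k$ omissions costly in themselves.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Make a list of integers as follows. Include $k+1$ copies of $1$ and of $9j^2$ for
each $1\le j\le a_0$. For each $1\le t\le R$, include $\lceil k/a_t\rceil$ copies of
each of the $2a_t$ smallest integers in $I_t$. Deleting any $k$ entries leaves at
least $a_t\ge s_t$ distinct integers in $I_t$, and so leaves a list that contains a
$K$-ladder. Each $t$ contributes at most $4k$ entries. By~\eqref{eq:size}, the list
has $O(K\sqrt Q)$ entries, and their sum is $O(K^2Q)$.

Take a \emph{ground path} with $g=\lceil K\sqrt Q\rceil$ vertices. For each entry $y$
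of the list, take a new path with $\lceil y/g\rceil$ vertices, and join it to the
ground path by $y$ distinct edges of weight $1$. We call these edges \emph{light}.
The edges within the paths are \emph{heavy}, and receive the distinct weights
$W,W^2,W^3,\dots$. The graph has $O(K\sqrt Q)=O(K^{3/2}\sqrt{\log K})$ vertices, so
we may take $K\ge c\,n^{2/3}/(\log n)^{1/3}$.

Fix the edge set of a spanning tree $T$, and let $W\to\infty$. We will show that for
all large $W$ some $k+1$ eigenvalues have $\Lambda<2$. As there are finitely many
trees, one $W$ then serves for all of them, and Lemma~\ref{lem:interp} finishes the
proof. Let $q$ be the number of heavy edges that $T$ omits.

\medskip\noindent\emph{Case 1: $q\le k$.}
Let $u_i\ge1$ be the number of light edges of $T$ that meet the path of the $i$th
entry $y_i$. Counting the edges of $T$ gives $\sum_i(u_i-1)=q$. So $u_i=1$ for all
but at most $k$ entries.

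Multiply the identity of Lemma~\ref{lem:char} by $w(T)$, and divide it by the
product of all the heavy weights. As $W\to\infty$, only the trees $T'$ that contain
every heavy edge contribute. These consist of the heavy edges and one light edge for
each entry. So the polynomial converges, coefficient by coefficient, to a power of
$1-z$ times
\[
  \prod_i(y_i-u_iz).
\]
The roots of this limit contain a $K$-ladder. By Hurwitz's theorem, each of them is
a limit of eigenvalues. Since $\Lambda$ is continuous, Lemma~\ref{lem:ladder} gives
$\Lambda<2$ for large $W$.

\medskip\noindent\emph{Case 2: $q>k$.}
Let $w_1>\dots>w_q$ be the omitted heavy weights, and order the eigenvalues so that
$\lambda_1\ge\lambda_2\ge\cdots$. By Lemma~\ref{lem:char}, the $j$th elementary
symmetric function of the nonnegative numbers $\lambda_i-1$ is
\[
  \sum_{T':\,|T'\setminus T|=j}\frac{w(T')}{w(T)} .
\]
For $j\le q$, every term is at most $w_1\cdots w_j$. One term equals this product.
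Indeed, the heavy edges of $T$ and the $j$ heaviest omitted edges form a forest,
which can be completed to a spanning tree by light edges of $T$.

Hence $\prod_{i\le j}(\lambda_i-1)=\Theta(w_1\cdots w_j)$, with constants independent
of $W$, and so $\lambda_j=\Theta(w_j)$. The ratios between consecutive members of
$\lambda_1,\dots,\lambda_{k+1}$ therefore tend to infinity. For these $k+1$ points,
the coefficient $\ell_j$ of the smallest tends to $1$ and the others tend to $0$.
Thus $\Lambda\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stretch}]
Join a root to $\lceil60K^{3/2}\rceil$ hubs. A \emph{gadget} is a star on
$\lceil\sqrt K\rceil$ vertices whose center is joined to the root, together with some
\emph{extra} edges from the star to the hubs. The tree $T$ contains all edges except
the extra ones, each of which has stretch at most $3$.

For one gadget, let $A$ be the principal submatrix of $L_T$ on the star, and let
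$\Delta$ be the diagonal matrix that counts the extra edges at each of its vertices.
Suppose that $(A+\Delta)x=\lambda Ax$ with $x\neq 0$, and that the graph contains two
copies of the gadget attached to the same hubs. Then the vector that equals $x$ on
one copy, $-x$ on the other and $0$ elsewhere is an eigenvector of $(G,T)$ with
eigenvalue $\lambda$.

With no extra edges, the largest such $\lambda$ is $1$. An extra edge at $v$ raises
it by at most $A^{-1}(v,v)\le2$. It always exceeds the number of extra edges, as the
Rayleigh quotient of the all-ones vector shows. So for each $1\le y\le60K^2$ some
gadget has an eigenvalue in $[y,\,y+2]$.

Include two copies of such a gadget for each $y=9a_t^2+3i$ with $1\le t\le R$ and
$0\le i<s_t$. This puts $s_t$ eigenvalues in $I_t$ at mutual distances at least $1$.
Then glue on a cycle of length $9j^2$ for each $1\le j\le a_0$. The eigenvalues now
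contain a $K$-ladder, and $\st_T(G)\le3m$. There are at most $4K$ gadgets, so the
graph has $O(K^{3/2}+Q^{3/2})$ vertices and we may take $K\ge c\,n^{2/3}/\log n$.
Lemmas~\ref{lem:interp} and~\ref{lem:ladder} complete the proof.
\end{proof}

\end{document}
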